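\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Adaptive Posterior Contraction for Global-Local Shrinkage Priors in the Sparse Normal Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul and Chakrabarti proved that, for a large class of global-local priors in the sparse normal means model, the posterior with a plug-in global shrinkage parameter contracts at the near-minimax rate. We give a self-contained proof that rests on two elementary bounds for the posterior density of one coordinate. It needs no estimates of posterior means, variances or shrinkage coefficients, and it treats all tail indices at once. It also gives more: a non-asymptotic bound on the posterior risk, valid at every level of sparsity.

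The same approach yields their contraction theorems for the maximum marginal likelihood and full Bayes procedures, for a larger class of priors, and their theorem on the Bayes risk in multiple testing.
\end{abstract}

\section{Introduction}

The normal means model is the basic setting for recovering a few signals from many noisy measurements. One observes $\X=(X_1,\dots,X_n)$ with
\begin{equation}\label{model}
X_i=\theta_i+Z_i,\qquad i=1,\dots,n,
\end{equation}
where the $Z_i$ are independent standard normal variables. The true mean $\bt_0$ lies in $l_0[q_n]$, the set of vectors with at most $q_n$ non-zero coordinates, and $q_n$ is unknown.

Under a global-local prior the pairs $(\theta_i,\lambda_i^2)$ are independent given a global shrinkage parameter $\tau$. We work with the class of \citet{GC17}:
\begin{equation}\label{prior}
\theta_i\mid\lambda_i,\tau\sim\mathcal N(0,\lambda_i^2\tau^2),\qquad
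\lambda_i^2\sim\pi_1,\qquad \pi_1(s)=Ks^{-a-1}L(s).
\end{equation}
Here $a\ge\frac12$, $K$ is a normalizing constant, and $L$ satisfies Assumption 1 below. The horseshoe is the case $a=\frac12$, $L(s)=s/(1+s)$.

For $\tau$ tuned to a known $q_n$, minimax contraction was proved by \citet{PKV14} for the horseshoe, and by \citet{GC17} and \citet{PSS16} for general scale mixtures. \citet{Song20} obtained sharp constants under conditions on the marginal prior density of $\theta_i$, with a deterministic $\tau$ or a suitably concentrated hyperprior. For unknown $q_n$, \citet{PSV17} showed that the horseshoe posterior contracts at the rate $q_n\log n$ in three cases: when $\tau$ is the counting estimator of \citet{PKV14}, when it is the maximum marginal likelihood estimator (MMLE), and when it has a prior. The main theorem of \citet{PC22}, their Theorem 1, extends the first case to the whole class \eqref{prior}. Their Theorems 2 and 3 extend the other two to the three parameter beta normal priors with $a=\frac12$.

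The proofs of the plug-in result that we know of bound the posterior mean and variance separately, as functions of the observation. For the horseshoe, \citet{PSV17} use the six estimates collected in their Lemma B.1. For the general class, \citet{PC22} take the bound for the mean from Theorem 2 of \citet{GC17}. For the variance they use four further lemmas of that paper, a concentration argument for the estimator of $\tau$, and different computations for $a<1$, $a=1$ and $a>1$.

We look instead at the distribution of a single posterior draw, averaged over the data. Two facts suffice. First, every coordinate of the draw is within $r\asymp\sqrt{\log n}$ of the truth, apart from a negligible tail. Second, at a zero mean the draw has density at most a constant times $(q_n/n)u^{-2}$. The factor $u^{-2}$ cancels the squared loss, so the total risk is of order at most $q_nr^2+q_nr$. Lemma \ref{lem:post} and Appendix \ref{app:main} together form the complete proof.

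Several ingredients come from earlier work. The separate treatment of zero and non-zero means, and the comparison of the marginal density with the normal density, appear in \citet{PKV14} and \citet{GC17}. Like \citet{Song20}, we use only the unimodality and the polynomial tail of the prior of $\theta_i$. Posterior exponential moments about the observation are used for heavy-tailed priors by \citet[Lemma 1]{ACE25}; their bound grows with the signal, whereas we need one that is uniform. Integrating out the data under a likelihood ratio is a standard step in contraction theory \citep{GGV00}, and \citet{PC22} also remove one term from the counting estimator. Our contribution is to combine these devices so that the analysis of the posterior mean and variance is no longer needed.

Section \ref{sec:rate} states the contraction results, with one subsection for each treatment of $\tau$. Section \ref{sec:test} concerns testing, and Section \ref{sec:end} concludes. The remaining proofs are in the Appendix.

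\subsection{Notations}
The standard normal density and distribution function are $\phi$ and $\Phi$. We use the bound $\Prob(|Z_1|>z)\le e^{-z^2/2}$ for $z\geq0$. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. The constant depends only on $\pi_1$. In asymptotic statements it may also depend on the fixed constants in the hypotheses, and $n$ is taken large. It never depends on $\bt_0$. We put
\[
I_0=\{i:\theta_{0i}=0\},\qquad b=2a+1\ge2,\qquad w(x)=(2+|x|)^{-b}.
\]

\section{Posterior contraction under global-local shrinkage priors}\label{sec:rate}

The following assumption is in force throughout. It is that of \citet{PC22}, who also require $L$ to be slowly varying. We do not need slow variation.

\medskip
\noindent\textbf{Assumption 1.} The function $L:(0,\infty)\to(0,\infty)$ is measurable, and there are positive constants $c_0,t_0,M$ such that\\
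\textbf{(A1)} $L(s)\ge c_0$ for $s\ge t_0$;\\
\textbf{(A2)} $L(s)\le M$ for $s>0$.
\medskip

Given $\tau$, the prior density of $\theta_i$ has the form $g_\tau(u)=\tau^{-1}g_1(u/\tau)$. The marginal density of $X_i$ and the posterior density of $\theta_i$ are
\[
f_\tau(x)=\int\phi(x-u)g_\tau(u)\,du,\qquad
\pi(u\mid x,\tau)=\frac{\phi(x-u)g_\tau(u)}{f_\tau(x)}.
\]
The posterior $\Pi_\tau(\cdot\mid\X)$ is the product of the densities $\pi(\cdot\mid X_i,\tau)$. The rate $q_n\log n$ is called near-minimax because the minimax risk is asymptotic to $2q_n\log(n/q_n)$ when $q_n\to\infty$ and $q_n=o(n)$ \citep{DJHS92}.

\subsection{Empirical Bayes with the plug-in estimator}

For constants $c_1\ge2$ and $c_2\ge1$, the estimator of \citet{PKV14} is
\begin{equation}\label{plug}
\widehat\tau=\max\Big\{\frac1n,\ \frac1{c_2n}\sum_{j=1}^n1\{|X_j|>\sqrt{c_1\log n}\}\Big\}.
\end{equation}

\begin{theorem}\label{thm:plug}
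Let $\X\sim\mathcal N_n(\bt_0,\mathbf I_n)$, and let the prior be \eqref{prior} with $a\ge\frac12$ and $L$ satisfying Assumption 1. For all $n\ge2$ and $1\le q_n\le n$,
\begin{equation}\label{risk}
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\int\|\bt-\bt_0\|^2\,\Pi_{\widehat\tau}(d\bt\mid\X)\lesssim q_n\log n.
\end{equation}
Consequently, for every $M_n\to\infty$,
\begin{equation}\label{contract}
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\Pi_{\widehat\tau}\big(\|\bt-\bt_0\|^2>M_nq_n\log n\mid\X\big)\to0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \citet{PC22} is \eqref{contract} for $q_n\propto n^\beta$, $0<\beta<1$. The expectation in \eqref{risk} equals the risk of the empirical Bayes posterior mean plus the expected total posterior variance. Both estimates on which their proof rests therefore follow from \eqref{risk}.
\end{remark}

The theorem is proved in Appendix \ref{app:main}. All that it requires of the prior is the next lemma.

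\begin{lemma}\label{lem:post}
For $0<\tau\le1$, $x\in\mathbb R$ and $u\neq0$,
\begin{gather}
\pi(u\mid x,\tau)\lesssim\frac{\tau}{u^2}\,\frac{\phi(x-u)}{\phi(x)},\label{point}\\
\int e^{(v-x)^2/4}\,\pi(v\mid x,\tau)\,dv\lesssim\tau^{-2a}.\label{expmom}
\end{gather}
\end{lemma}

\begin{proof}
The substitution $s=u^2/z^2$ gives
\[
g_1(u)=\int_0^\infty\frac{\phi(u/\sqrt s)}{\sqrt s}\,\pi_1(s)\,ds
=2K|u|^{-b}\int_0^\infty z^{2a}\phi(z)L(u^2/z^2)\,dz.
\]
By (A2), and by (A1) on $z\le t_0^{-1/2}$, we have $g_1(u)\asymp|u|^{-b}$ for $|u|\ge1$. Also $g_1$ is an even density that decreases in $|u|$, so $2|u|g_1(u)\le1$. Since $b\ge2$, these facts give $g_1(u)\lesssim u^{-2}$ for all $u\ne0$. After rescaling,
\begin{equation}\label{g}
g_\tau(u)\lesssim\tau u^{-2}\quad(u\ne0),\qquad
g_\tau(u)\asymp\tau^{2a}|u|^{-b}\quad(|u|\ge1).
\end{equation}

Next we bound $f_\tau$ from below. By symmetry,
\[
\frac{f_\tau(x)}{\phi(x)}=\int e^{-u^2/2}\cosh(xu)\,g_\tau(u)\,du\ge\int e^{-v^2/2}g_1(v)\,dv>0.
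\]
Restricting the integral defining $f_\tau(|x|)=f_\tau(x)$ to $[|x|+1,|x|+2]$ gives $f_\tau(x)\ge\phi(2)g_\tau(|x|+2)$. Hence
\begin{equation}\label{f}
f_\tau(x)\gtrsim\phi(x)+\tau^{2a}w(x).
\end{equation}

The first term of \eqref{f} and the first bound in \eqref{g} give \eqref{point}. In view of the second term, \eqref{expmom} follows from
\[
\int e^{-(v-x)^2/4}g_\tau(v)\,dv\lesssim w(x).
\]
For $|x|\le2$ this holds because the integral is at most $1$. For $|x|>2$, splitting at $|v|=|x|/2$ bounds the integral by $e^{-x^2/16}+2\sqrt\pi\,g_\tau(x/2)\lesssim w(x)$.
\end{proof}

\subsection{Empirical Bayes with the MMLE}

In this subsection and the next we assume
\begin{equation}\label{range}
a=\tfrac12,\qquad q_n/\log n\to\infty,\qquad q_n=O(n^\beta)\ \text{ for some }\beta<1,
\end{equation}
and write $\tau_n=(q_n/n)\sqrt{\log(n/q_n)}$. Theorems 2 and 3 of \citet{PC22} concern the special case $q_n\propto n^\beta$ and $L(s)=(1+1/s)^{-(1/2+\alpha)}$ with $\alpha\ge\frac12$.

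Let $\ell(\tau)=\prod_{i=1}^nf_\tau(X_i)$, and let $\widehat\tau_{\rm M}$ be any measurable maximizer of $\ell$ on $[1/n,s_n]$. The endpoint $s_n$ may be $1/\log n$, as in \citet{PC22}, or $1$, as in \citet{PSV17}.

\begin{lemma}\label{lem:mmle}
Under \eqref{range} there is a constant $D$ such that $\Prob_{\bt_0}(\widehat\tau_{\rm M}>D\tau_n)\to0$ uniformly in $\bt_0\in l_0[q_n]$.
\end{lemma}

\begin{theorem}\label{thm:mmle}
Under Assumption 1 and \eqref{range}, the conclusion \eqref{contract} holds with $\widehat\tau_{\rm M}$ in place of $\widehat\tau$.
\end{theorem}

\subsection{The full Bayes procedure}

Now give $\tau$ a prior $\mu_n$, and denote the resulting posterior by $\Pi(\cdot\mid\X)$. We impose one condition.

\medskip
\noindent\textbf{(C)} The probability measure $\mu_n$ is supported in $[1/n,1]$. There are constants $A,B>0$ such that, with $t_n=A\tau_n$, we have $\mu_n([t_n/2,t_n])\ge e^{-Bq_n}$ for large $n$.
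\medskip

Conditions (C2) and (C3) of \citet{PC22} imply (C) with $A=\sqrt\pi/K$ and $B=1$.

\begin{lemma}\label{lem:tau}
Under \eqref{range} and (C) there is a constant $D$ such that, for large $n$,
\[
\sup_{\bt_0\in l_0[q_n]}\E_{\bt_0}\Pi(\tau>Dt_n\mid\X)\le n^{-3}+e^{-q_n}.
\]
\end{lemma}

\begin{theorem}\label{thm:full}
Under Assumption 1, \eqref{range} and (C), the conclusion \eqref{contract} holds with $\Pi$ in place of $\Pi_{\widehat\tau}$.
\end{theorem}

\begin{remark}
\citet{PSV17} and \citet{PC22} control $\tau$ by expanding the derivative of $\log\ell$ and proving a uniform law of large numbers for it. This gives $D=5$ for their constants, a value that we neither recover nor need. Our proofs, in Appendix \ref{app:tau}, do not differentiate $\ell$. They use that $f_\tau\asymp\phi+\tau w$, just as for the spike and slab marginals with Cauchy tails of \citet{JS04}. A large $\tau$ then has small likelihood because $f_\tau$ puts mass where no pure noise observation falls. \citet[Section 2.3]{Wak26} describes this mechanism for the horseshoe. Lemma \ref{lem:mmle} is deduced from Lemma \ref{lem:tau} by taking $\mu_n$ uniform on a grid.
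\end{remark}

\section{Asymptotic optimality of the full Bayes testing rule}\label{sec:test}

The bounds \eqref{g} and \eqref{f} also give the testing result of \citet{PC22}. Suppose that the true means are independent draws from $(1-p)\delta_0+p\mathcal N(0,\psi^2)$, and that the loss is the number of wrong decisions among the hypotheses $H_{0i}:\theta_i=0$.

\medskip
\noindent\textbf{Assumption 2.} We have $p\propto n^{-\epsilon}$ with $0<\epsilon\le1$, $\psi^2\to\infty$, and $\psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C\in(0,\infty)$.
\medskip

Under this assumption the smallest Bayes risk of any rule is $R_{\rm Opt}=np[2\Phi(\sqrt C)-1](1+o(1))$ \citep{BCFG11}. Put $\kappa_i=1/(1+\lambda_i^2\tau^2)$. Let $R_{\rm FB}$ be the Bayes risk of the rule that rejects $H_{0i}$ when $E(1-\kappa_i\mid\X)>\frac12$, the expectation being under the full Bayes posterior for \eqref{prior}.

\begin{theorem}\label{thm:test}
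Let $a\ge\frac12$ and let Assumptions 1 and 2 hold. If the prior of $\tau$ is supported in $[1/n,\alpha_n]$ with $\alpha_n=o(\sqrt{\log n}/n)$, then
\[
\limsup_{n\to\infty}\frac{R_{\rm FB}}{np}\le2\Phi\big(\sqrt{2aC/\epsilon}\big)-1.
\]
In particular, $R_{\rm FB}/R_{\rm Opt}\to1$ when $a=\frac12$ and $\epsilon=1$.
\end{theorem}

This contains Theorem 6 of \citet{PC22}. The proof in Appendix \ref{app:test} keeps their plan of placing the rule between two threshold rules, but derives the two required estimates directly.

\section{Concluding remarks}\label{sec:end}

The proofs of Theorems \ref{thm:plug}--\ref{thm:full} use only that $g_1$ is an even density, is non-increasing in $|u|$, and satisfies $g_1(u)\asymp|u|^{-b}$ for $|u|\ge1$. A representation as a normal scale mixture is not needed.

\citet{PC22} ask whether the MMLE and full Bayes results hold for generalized double Pareto priors. Theorems \ref{thm:mmle} and \ref{thm:full} show that they do for the members with Cauchy tails, $g_1(u)\propto(1+|u|/\eta)^{-2}$. We do not address these two procedures for $a\ne\frac12$. Nor do we treat the horseshoe+ prior, whose $L$ is unbounded.

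\appendix
\section{Appendix}

We fix $\bt_0\in l_0[q_n]$. The symbols $\E$ and $\Prob$ refer to $\X\sim\mathcal N_n(\bt_0,\mathbf I_n)$ together with any further draws that we introduce.

\subsection{Proofs for the plug-in estimator}\label{app:main}

\begin{lemma}\label{lem:risk}
Let $n\ge2$ and $q_n\ge1$. Let $T$ be a random variable with values in $[1/n,1]$, possibly depending on $\X$, and let $t$ be a number with $\E(T\mid X_i)\le t$ almost surely for every $i\in I_0$. Given $(\X,T)$, draw $\bt$ from $\Pi_T(\cdot\mid\X)$. Then
\[
\E\|\bt-\bt_0\|^2\lesssim q_n\log n+nt\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_i=\theta_i-\theta_{0i}$ and $r=\sqrt{32b\log n}$.

\textbf{Step 1: errors larger than $r$.} Since $|\Delta_i|\le2\max\{|\theta_i-X_i|,|Z_i|\}$ and $T\ge1/n$, the bound \eqref{expmom} gives
\[
\E e^{\Delta_i^2/16}\le\E e^{(\theta_i-X_i)^2/4}+\E e^{Z_i^2/4}\lesssim n^{2a}.
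\]
If $|y|>r$, then $y^2\le32e^{y^2/32}\le32n^{-b}e^{y^2/16}$. Hence $\E[\Delta_i^21\{|\Delta_i|>r\}]\lesssim1/n$ for every $i$.

\textbf{Step 2: errors of size at most $r$.} Each non-zero mean contributes at most $r^2$. For $i\in I_0$, the observation $X_i$ has density $\phi$. By \eqref{point} and conditioning on $X_i$, the unconditional density of $\Delta_i=\theta_i$ satisfies
\[
\E\,\pi(u\mid X_i,T)\lesssim\frac1{u^2}\,\E\Big[T\,\frac{\phi(X_i-u)}{\phi(X_i)}\Big]
\le\frac t{u^2}\int\phi(x-u)\,dx=\frac t{u^2}.
\]
Therefore $\E[\Delta_i^21\{|\Delta_i|\le r\}]\lesssim tr$.

Summing over $i$ gives $\E\|\bt-\bt_0\|^2\lesssim1+q_nr^2+ntr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plug}]
By \eqref{plug}, $\widehat\tau\in[1/n,1]$, and for every $i$,
\[
n\widehat\tau\le1+\sum_{j\ne i}1\{|X_j|>\sqrt{2\log n}\}.
\]
The right side is independent of $X_i$. Its mean is at most $q_n+2$, since each $j\in I_0$ contributes at most $1/n$. Lemma \ref{lem:risk} with $T=\widehat\tau$ and $t=(q_n+2)/n$ gives \eqref{risk}. Markov's inequality then gives \eqref{contract}.
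\end{proof}

\subsection{Proofs for the MMLE and the full Bayes procedure}\label{app:tau}

Here $a=\frac12$, so $w(x)=(2+|x|)^{-2}$ and \eqref{f} reads $f_\tau\gtrsim\phi+\tau w$.

\begin{lemma}\label{lem:marg}
For $0<\sigma<1$ and $\sigma\le\tau\le1$,
\[
f_\tau(x)\lesssim\frac\tau\sigma f_\sigma(x)\quad(x\in\mathbb R),\qquad
\int\frac{\phi^2}{f_\sigma}-1\lesssim\frac{\sigma}{\sqrt{\log(1/\sigma)}}.
\]
\end{lemma}

\begin{proof}
We first show that $|f_\tau-\phi|\lesssim\tau w$ for all $0<\tau\le1$. By symmetry,
\[
f_\tau(x)-\phi(x)=\int_0^\infty[\phi(x+u)+\phi(x-u)-2\phi(x)]\,g_\tau(u)\,du.
\]
Let $h=1+|x|/2$, so that $w(x)=(2h)^{-2}$, and recall that $g_\tau(u)\lesssim\tau u^{-2}$. For $u\le h$ the bracket has absolute value at most $u^2\sup_{|y|\ge h-2}|\phi''(y)|\lesssim u^2h^{-3}$. This range contributes $O(\tau h^{-2})$. The range $u>h$ contributes, in absolute value, at most $g_\tau(h)+2\phi(x)\int_h^\infty g_\tau\lesssim\tau h^{-2}$. This proves the claim.

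The first assertion follows, because $f_\tau\lesssim\phi+\tau w\le(\tau/\sigma)(\phi+\sigma w)\lesssim(\tau/\sigma)f_\sigma$.

For the second, let $\rho=\sqrt{\log(1/\sigma)}$, so that $\phi(x)\gtrsim\sqrt\sigma$ for $|x|\le\rho$. Then
\[
\int\frac{\phi^2}{f_\sigma}-1=\int\frac{(f_\sigma-\phi)^2}{f_\sigma}
\lesssim\int_{|x|\le\rho}\frac{\sigma^2w^2}{\phi}+\int_{|x|>\rho}\sigma w
\lesssim\sigma^{3/2}+\frac\sigma\rho\lesssim\frac\sigma\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tau}]
Write $q=q_n$, $J=[t_n/2,t_n]$ and $z=\sqrt{8\log n}$. Define
\[
G=\Big\{\max_{i\in I_0}|X_i|\le z\Big\},\qquad
\Lambda(\tau)=\prod_{i\in I_0}\frac{f_\tau(X_i)}{\phi(X_i)}.
\]
Then $\Prob(G^c)\le n^{-3}$, and \eqref{f} gives $\int_{|x|>z}f_\tau\gtrsim\tau/z$. By \eqref{range}, for large $n$ we have $|I_0|\ge n/2$, $nt_n\asymp qz$, and $\log(1/\sigma)\asymp z^2$ for $\sigma\in J$. Together with Lemma \ref{lem:marg}, this gives constants $k_1>0$ and $k_2\ge1$ such that, for $\sigma\in J$ and $t_n\le\tau\le1$,
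\begin{align}
\E[\Lambda(\tau)1_G]&=\Big(1-\int_{|x|>z}f_\tau\Big)^{|I_0|}\le e^{-k_1q\tau/t_n},\label{e1}\\
\E[1/\Lambda(\sigma)]&=\Big(\int\frac{\phi^2}{f_\sigma}\Big)^{|I_0|}\le e^{k_2q},\label{e2}\\
\frac{\ell(\tau)}{\ell(\sigma)}&\le\Big(\frac{k_2\tau}{t_n}\Big)^q\,\frac{\Lambda(\tau)}{\Lambda(\sigma)}.\label{e3}
\end{align}
In \eqref{e3}, the first assertion of Lemma \ref{lem:marg} is applied to the at most $q$ coordinates outside $I_0$.

By the Cauchy--Schwarz inequality, $(\int\ell\,d\mu_n)^{-1}\le\mu_n(J)^{-2}\int_J\ell^{-1}d\mu_n$. For $D\ge1$, Bayes' formula and \eqref{e3} therefore give $\Pi(\tau>Dt_n\mid\X)\le UV$, where
\[
U=\int_{\tau>Dt_n}\Big(\frac{k_2\tau}{t_n}\Big)^q\Lambda(\tau)\,d\mu_n(\tau),\qquad
V=\frac1{\mu_n(J)^2}\int_J\frac{d\mu_n(\sigma)}{\Lambda(\sigma)}.
\]
By \eqref{e2} and (C), $\E V\le e^{(B+k_2)q}$. Choose $D$ so that $k_2ye^{-k_1y}\le e^{-(B+k_2+2)}$ for all $y\ge D$. Then \eqref{e1} gives $\E[U1_G]\le e^{-(B+k_2+2)q}$. A probability is at most its square root, so a second application of Cauchy--Schwarz yields
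\[
\E\,\Pi(\tau>Dt_n\mid\X)\le\Prob(G^c)+\sqrt{\E[U1_G]\,\E V}\le n^{-3}+e^{-q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mmle}]
Let $\mu_n$ be uniform on the integer multiples of $s_n/n^2$ in $[1/n,s_n]$. There are at most $n^2$ such points, and for large $n$ one of them lies in $[\tau_n/2,\tau_n]$. Hence (C) holds with $A=B=1$.

The smallest grid point $\tau'\ge\widehat\tau_{\rm M}$ satisfies $\tau'\le(1+1/n)\widehat\tau_{\rm M}$. Moreover $\tau f_\tau(x)=\int\phi(x-u)g_1(u/\tau)\,du$ is non-decreasing in $\tau$. Therefore
\[
\ell(\tau')\ge(1+1/n)^{-n}\ell(\widehat\tau_{\rm M})\ge e^{-1}\max_{[1/n,s_n]}\ell,
\]
and $\tau'$ has posterior probability at least $1/(en^2)$. With $D$ from Lemma \ref{lem:tau},
\[
\Prob(\widehat\tau_{\rm M}>D\tau_n)\le en^2\,\E\,\Pi(\tau>D\tau_n\mid\X)\le en^2(n^{-3}+e^{-q_n})\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:mmle} and \ref{thm:full}]
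Let $T$ be $\widehat\tau_{\rm M}$ in the first case, and a draw from the posterior of $\tau$ in the second. In both cases the quantity to be bounded is
\[
\E\,\Pi_T\big(\|\bt-\bt_0\|^2>M_nq_n\log n\mid\X\big).
\]
By Lemma \ref{lem:mmle} or Lemma \ref{lem:tau}, there is a fixed multiple $t$ of $\tau_n$ with $\Prob(T>t)\to0$ uniformly in $\bt_0$. For large $n$ we have $t\ge1/n$ and $nt\sqrt{\log n}\lesssim q_n\log n$. Apply Lemma \ref{lem:risk} to $\min\{T,t\}$ and use Markov's inequality. The displayed quantity is then at most $\Prob(T>t)+O(1/M_n)$, which tends to zero uniformly.
\end{proof}

\subsection{Proof for the testing rule}\label{app:test}

\begin{proof}[Proof of Theorem \ref{thm:test}]
The statistic $E(1-\kappa_i\mid\X)$ is an average of $E(1-\kappa_i\mid X_i,\tau)$ over $\tau\in[1/n,\alpha_n]$. It is enough to bound the latter uniformly over this interval.

\textbf{Step 1: type I error.} By (A2), the prior probability of $\{\lambda_i^2>s\}$ is $\lesssim\min\{1,s^{-a}\}\le s^{-1/2}$. Since $1-\kappa_i\le\min\{1,\tau^2\lambda_i^2\}$, its prior mean is $\lesssim\int_0^1\tau y^{-1/2}dy=2\tau$. The density of $X_i$ given $(\lambda_i,\tau)$ is at most $\phi(0)$, so \eqref{f} gives
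\[
E(1-\kappa_i\mid x,\tau)\lesssim\tau/f_\tau(x)\lesssim\alpha_ne^{x^2/2}.
\]
Rejection thus requires $X_i^2>2\log(1/\alpha_n)-O(1)$. As $1-\Phi(y)\le\phi(y)/y$ for $y>0$, this has probability $O(\alpha_n/\sqrt{\log n})=o(1/n)=o(p)$ under $H_{0i}$.

\textbf{Step 2: type II error.} Since $E(\theta_i\mid x,\lambda_i,\tau)=(1-\kappa_i)x$,
\[
xE(\kappa_i\mid x,\tau)=\int(x-u)\,\pi(u\mid x,\tau)\,du.
\]
Fix $\delta\in(0,\frac12)$ and split this integral at $|u|=\delta|x|$. For $|x|\ge1/\delta$, \eqref{g} and \eqref{f} give
\[
E(\kappa_i\mid x,\tau)\le\frac{2|x|\phi((1-\delta)x)+g_\tau(\delta x)}{|x|f_\tau(x)}
\lesssim n^{2a}|x|^b\phi((1-\delta)x)+\frac{\delta^{-b}}{|x|}.
\]
The right side tends to zero uniformly over $|x|\ge z_n:=\sqrt{4a\log n}/(1-2\delta)$. For large $n$ the rule therefore rejects whenever $|X_i|\ge z_n$. Assumption 2 implies $2\epsilon\log n/\psi^2\to C$, so the type II error probability is at most
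\[
2\Phi\Big(\frac{z_n}{\sqrt{1+\psi^2}}\Big)-1\ \longrightarrow\ 2\Phi\Big(\frac{\sqrt{2aC/\epsilon}}{1-2\delta}\Big)-1.
\]

Add the two error probabilities with weights $1-p$ and $p$, sum over $i$, and let first $n\to\infty$ and then $\delta\downarrow0$. This proves the bound. The last assertion follows because $R_{\rm FB}\ge R_{\rm Opt}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agapiou et al.(2025)]{ACE25}
Agapiou, S., Castillo, I. and Egels, P. (2025). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. arXiv:2505.15543.

\bibitem[Bogdan et al.(2011)]{BCFG11}
Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39, 1551--1579.

\bibitem[Donoho et al.(1992)]{DJHS92}
Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 41--81.

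\bibitem[Ghosal et al.(2000)]{GGV00}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

\bibitem[Ghosh and Chakrabarti(2017)]{GC17}
Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12, 1133--1161.

\bibitem[Johnstone and Silverman(2004)]{JS04}
Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32, 1594--1649.

\bibitem[Paul and Chakrabarti(2022)]{PC22}
Paul, S. and Chakrabarti, A. (2022). Posterior contraction rate and asymptotic Bayes optimality for one group global-local shrinkage priors in sparse normal means problem. arXiv:2211.02472.

\bibitem[Song(2020)]{Song20}
Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307.

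\bibitem[van der Pas et al.(2014)]{PKV14}
van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8, 2585--2618.

\bibitem[van der Pas et al.(2016)]{PSS16}
van der Pas, S. L., Salomond, J.-B. and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. \emph{Electron. J. Stat.} 10, 976--1000.

\bibitem[van der Pas et al.(2017)]{PSV17}
van der Pas, S. L., Szab\'o, B. and van der Vaart, A. W. (2017). Adaptive posterior contraction rates for the horseshoe. \emph{Electron. J. Stat.} 11, 3196--3225.

\bibitem[Wakayama(2026)]{Wak26}
Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

\end{thebibliography}
\end{document}
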